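# Why Don't Sub-Clusters Collapse? A Short Proof of Fine-Grained Structure in Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Yang, Steinhardt and Hu (2023) says that a one-hidden-layer network trained on a coarsely labeled Gaussian mixture keeps apart two clusters that share a label. Their argument tracks signal and noise together through a long induction. We give a short, self-contained proof that avoids this induction. Under the hypotheses of the theorem, the trivial bound $0\le\sigma'\le1$ on the activation already shows that training barely moves the noise. What remains is one nondecreasing scalar sequence per neuron and cluster. The proof covers bounded and growing widths and any constant in the training time. It also makes explicit a logarithmic side condition that is implicit in the original probability bound, and we show that our form of this condition is necessary.

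## 1. Introduction

Late in training, the last-layer representations of samples with a common label tend to concentrate around one point. This is part of the phenomenon of *Neural Collapse* (Papyan et al., 2020). Yang et al. (2023) found that the residual variation is informative: when several classes are merged under one label, they can often be recovered by clustering the representations. They supported this finding with a theorem about Gaussian mixtures (their Theorem 7.1).

The proof of that theorem takes thirteen lemmas and a corollary. It traps the signal of each neuron between two explicit curves, bounds the noise by the signal in a simultaneous induction, and treats small initial signals separately. This leads us to ask:

> *How much of the **training trajectory** must be controlled to see that **clusters sharing a label** stay apart?*

**Our approach.** The proof has three steps.

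First, each pre-activation equals its initial noise plus a scalar common to its whole cluster, up to a negligible error. This uses only $0\le\sigma'\le 1$ and a second-moment bound on the Gram matrix. It requires no knowledge of the trajectory.

Second, in a wide network, a constant fraction of the neurons become large on one cluster and stay near zero on the other. Since $\sigma$ is 1-Lipschitz, this finishes the proof when the width tends to infinity. That case includes every regime in which the original failure probability tends to zero.

Third, a network of bounded width may have no such neuron. There we show that the gap between the two clusters shrinks by at most a bounded factor in every neuron.

**Takeaway.** The noise can be bounded once, before anything is known about the signal. After that, crude scalar estimates suffice.

## 2. Related Work

Much of the theory of Neural Collapse treats the features as free variables (Fang et al., 2021; Mixon et al., 2022). Hong & Ling (2024) and Min et al. (2025) bring in the data and give conditions under which shallow ReLU networks collapse. Sohoni et al. (2020) observed separated sub-classes empirically. Hong et al. (2024) and Li et al. (2024) compare coarse and fine supervision in other models.

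The closest work is Yang et al. (2023), and we know of no other proof of their theorem. The model and the statement are theirs. So are the ideas of following the reciprocal of the signal and of counting neurons whose initialization favors one cluster. Our decomposition is a variant of the signal-noise decomposition of Cao et al. (2022). The growth estimate for $u\mapsto u+\gamma u^2$ is the familiar tensor power method argument (Allen-Zhu & Li, 2020; Shen et al., 2022). We add the trajectory-free noise bound in this setting, the argument for bounded width, and the exact range of validity. No result from these papers is used in our proofs.

## 3. Preliminaries and Setup

**Data.** The indices $1,\dots,n$ are split into clusters $\mathscr C_1,\dots,\mathscr C_4$ of size $n/4$. For $i\in\mathscr C_p$, let
$$x_i=\mu^{(p)}+\xi_i\in\mathbb R^d .$$
The means $\mu^{(p)}$ are orthogonal with norm $\tau$, and the $\xi_i\sim\mathcal N(0,\kappa^2I)$ are independent. The label $y_i$ is $+1$ on $\mathscr C_1\cup\mathscr C_2$ and $-1$ on $\mathscr C_3\cup\mathscr C_4$.

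**Network.** There are $m\ge2$ neurons. The representation is $h(x)=(\sigma(w_r^\top x))_{r=1}^m$ and the output is $f(x)=\mathbf 1^\top h(x)$. The activation is $z^3/3$ on $[-1,1]$ and $z-\frac23\operatorname{sign}z$ elsewhere, so
$$\sigma'(z)=\min\{z^2,1\}.$$

**Training.** The initial weights $w_r(0)\sim\mathcal N(0,\omega^2I)$ are independent of each other and of the data. Gradient descent on the unhinged loss $-\frac1{2n}\sum_jy_jf(x_j)$ gives
$$w_r(t+1)=w_r(t)+\frac{\eta}{2n}\sum_{j=1}^ny_j\,\sigma'\big(w_r(t)^\top x_j\big)\,x_j. \tag{1}$$
We write $h_t$ for the representation after $t$ steps.

**Asymptotics.** All parameters depend on $d\to\infty$, and $a\ll b$ means $a/b\to0$. "With high probability" means with probability tending to one. We write $X=O_P(a)$ if for every $\alpha>0$ there is a constant $A$ with $\mathbb P(|X|>Aa)\le\alpha$ for large $d$. We write $X=o_P(a)$ if $X/a\to0$ in probability.

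## 4. Theoretical Result

Consider the worst ratio over all triples,
$$R(t)=\max_{i_1,i_2\in\mathscr C_1,\ i_3\in\mathscr C_2}\ \frac{\|h_t(x_{i_1})-h_t(x_{i_2})\|}{\|h_t(x_{i_1})-h_t(x_{i_3})\|},$$
with $R(t)=\infty$ if a denominator vanishes. The conclusion of Yang et al. is that, with high probability, the numerator is $\ll$ the denominator for all triples at time $T$. In our notation this is $R(T)=o_P(1)$.

**Theorem 4.1.** *Let $\mathfrak c=8\kappa\sqrt d/\tau$, and assume*

1. $n^{1/2}d^{-1/4}\ll\mathfrak c\ll n^{1/2}d^{-1/6}$;
2. $n\ll d^{1/3}$;
3. $d^{-1/4}n^{1/2}\mathfrak c^{-1}\ll\tau\omega\ll\log^{-1/2}m$.

*Take any $\eta=O(\min\{\mathfrak c^3\tau^{-4},\mathfrak c^2\omega\tau^{-3},\mathfrak c^2\omega\tau\})$ and any $T=\Theta(1/(\eta\omega\tau^3))$.*

*(a) If $m\to\infty$ and $(\tau\omega)^4\mathfrak c^2\log n\ll m$, then*
$$R(T)=O_P\Big((\tau\omega)^2\,\mathfrak c\,\sqrt{1+\tfrac{\log n}{m}}\Big)=o_P(1).$$

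*(b) If $m$ is bounded and $\mathfrak c^2\log n\ll1$, then $R(T)=O_P(\mathfrak c\sqrt{\log n})=o_P(1)$.*

*In particular, $R(T)=o_P(1)$ for every sequence of widths with $\mathfrak c^2\log n\ll m$.*

Conditions 1–3 and the choices of $\eta$ and $T$ are those of Yang et al., who leave the symbol $\ll$ undefined. The side condition $\mathfrak c^2\log n\ll m$ is automatic in each of the following situations:

- The gap in Condition 2 is at least a factor $\log n$.
- The width satisfies $m\ge\log n$, as in their example $\kappa=1$, $\tau=d^{0.52}$, $\omega=d^{-0.53}$, $m=\log d$, $n=d^{0.32}$.
- The failure probability in their Appendix A.4 is below one. It contains the term $mn\,e^{-1/\mathfrak c}$, so this forces $\mathfrak c\log n<1$.

When $\ll$ is read as little-$o$, the side conditions in (a) and (b) are necessary (Proposition B.1). Thus Theorem 4.1 gives the original conclusion in every regime in which it is true. The proof is in Appendix A. Appendix B is not needed for it.

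## 5. Discussion

The original argument keeps every pre-activation in the cubic range of $\sigma$, and for that reason stops at a time of order $T/\sqrt{\log m}$. Allowing neurons to enter the linear range makes the proof easier. It also explains the separation in wide networks: the distance between the clusters grows to order $\sqrt m/(\tau\omega)$, while the noise in the pre-activations keeps its initial size.

Like the original theorem, our result concerns the unhinged loss. Under the logistic loss, neurons interact once the output is large, and we make no claim about that case.

## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.

Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 118(43), 2021.

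Hong, G. Z., Cui, Y., Fuxman, A., Chan, S., and Luo, E. Why fine-grained labels in pretraining benefit generalization? arXiv:2410.23129, 2024.

Hong, W. and Ling, S. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

Li, B., Pan, Z., Lyu, K., and Li, J. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322, 2024.

Min, H., Zhu, Z., and Vidal, R. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078, 2025.

Mixon, D. G., Parshall, H., and Pi, J. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 20(2), 2022.

Papyan, V., Han, X., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.

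Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. *ICML*, 2022.

Sohoni, N., Dunnmon, J., Angus, G., Gu, A., and Ré, C. No subclass left behind: Fine-grained robustness in coarse-grained classification problems. *NeurIPS*, 2020.

Yang, Y., Steinhardt, J., and Hu, W. Are neurons actually collapsed? On the fine-grained structure in neural representations. *ICML*, PMLR 202:39453–39487, 2023. arXiv:2306.17105.

## A. Proof of Theorem 4.1

Put $s=\tau\omega$ and $\gamma=\eta\tau^2/8$. The hypotheses give, for some constant $K\ge1$ and large $d$,
$$\mathfrak c,\ s,\ \gamma\to0,\qquad \frac1K\le\gamma sT\le K,\qquad \sqrt{\frac nd}+\frac{\mathfrak c}{\sqrt n}\ll s^2. \tag{2}$$
Indeed, $\mathfrak c\to0$ by Conditions 1 and 2, and $s\to0$ by Condition 3. Multiplying the first and third bounds on $\eta$ gives $\gamma^2=O(\mathfrak c^5s)$. The middle statement restates the choice of $T$. Finally, since $\mathfrak c\le1$ and $\mathfrak c^3\le n^{3/2}d^{-1/2}$, both $\sqrt{n/d}$ and $\mathfrak c/\sqrt n$ are at most $n/(\mathfrak c^2\sqrt d)$, which is $\ll s^2$ by Condition 3.

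From now on $d$ is large enough that $\mathfrak c,s,\gamma\le1$.

### A.1. Elementary Lemmas Used

**Lemma A.1.** *If $X_1,\dots,X_N$ each have the $\chi^2_k$ distribution, with arbitrary dependence, then $\max_iX_i=O_P(k+\log N)$.*

*Proof.* We have $\mathbb Ee^{X_i/4}=2^{k/2}\le e^k$. By Markov's inequality and a union bound, $\mathbb P\{\max_iX_i\ge4(k+\log N+a)\}\le e^{-a}$. ∎

**Lemma A.2.** *If $U=\max\{|a|,|b|\}$, then $|\sigma(a)-\sigma(b)|\ge|a-b|\,\sigma'(U)/16$.*

*Proof.* Take the quarter of the segment between $a$ and $b$ adjacent to an endpoint of modulus $U$. Its length is at most $U/2$, so on it $\sigma'\ge\sigma'(U/2)\ge\sigma'(U)/4$. ∎

### A.2. The Dynamics of a Neuron

This subsection is deterministic. Throughout, $p\in\{1,2\}$. Let $z_{ir}(t)=w_r(t)^\top x_i$, and define the nondecreasing sequences
$$u_{pr}(0)=w_r(0)^\top\mu^{(p)},\qquad u_{pr}(t+1)=u_{pr}(t)+\gamma\operatorname*{avg}_{j\in\mathscr C_p}\sigma'(z_{jr}(t)). \tag{3}$$
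Write $\mu_i$ for the mean of $x_i$, and set $E_{ij}=x_i^\top x_j-\mu_i^\top\mu_j$. For $i\in\mathscr C_p$, the inner product of (1) with $x_i$ is
$$z_{ir}(t+1)-z_{ir}(t)=u_{pr}(t+1)-u_{pr}(t)+\frac\eta{2n}\sum_{j=1}^ny_j\sigma'(z_{jr}(t))E_{ij}.$$
Sum over time and use $0\le\sigma'\le1$. For all $t\le T$,
$$\big|z_{ir}(t)-u_{pr}(t)-w_r(0)^\top\xi_i\big|\le\Delta:=\frac{\eta T}{2}\max_i\frac1n\sum_{j=1}^n|E_{ij}|. \tag{4}$$
In particular,
$$|z_{ir}(t)-u_{pr}(t)|\le e_{ir}:=|w_r(0)^\top\xi_i|+\Delta. \tag{5}$$
The bound $e_{ir}$ depends only on the data and the initialization.

The next lemma handles wide networks. Let $\theta=1/(9K)$ and $\rho_r=\big(\frac4n\sum_{i=1}^ne_{ir}^2\big)^{1/2}$.

**Lemma A.3.** *Suppose $\rho_r\le\theta s$, and write $u=u_{pr}$.*

*(a) If $|u(0)|\le\theta s$, then $|u(T)|\le2\theta s$.*

*(b) If $u(0)\ge10Ks$, then $u(T)\ge1/(8Ks)$.*

*Proof.* The function $\psi(z)=\sqrt{\sigma'(z)}=\min\{|z|,1\}$ is 1-Lipschitz. By (5) and the triangle inequality in $\ell^2$, the root mean square of $\psi(z_{jr}(t))$ over $\mathscr C_p$ is within $\rho_r$ of $\psi(u(t))$. Hence
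$$u(t+1)-u(t)=\gamma\big(\psi(u(t))+\epsilon_t\big)^2,\qquad|\epsilon_t|\le\theta s.$$

(a) While $|u|\le2\theta s$, each increment is at most $9\gamma\theta^2s^2$. The sum of $T$ such increments is at most $9K\theta^2s=\theta s$.

(b) Here $\psi(u)\ge s\ge2\theta s$ at all times, so each increment is at least $\gamma\psi(u)^2/4$. A step starting from $u\le1$ therefore lowers $1/u$ by at least
$$\frac1u-\frac1{u+\gamma u^2/4}=\frac{\gamma}{4+\gamma u}\ge\frac\gamma5 .$$
Since $1/u(0)\le1/(10Ks)\le\gamma T/10$, there are at most $T/2$ such steps. Each remaining step adds at least $\gamma/4$ to $u$. Thus $u(T)\ge\gamma T/8\ge1/(8Ks)$. ∎

The following lemma is needed only for bounded width. Define
$$\delta=\max_{i,r}e_{ir},\qquad M=\delta+\max_{p,r}|u_{pr}(0)|,\qquad g_t=e^{-8\gamma Mt}\min_r|u_{1r}(0)-u_{2r}(0)|.$$

**Lemma A.4.** *Let $t\le T$, and suppose $8\gamma M\le1$ and $g_t>2\delta$. Then for all $r$, $p$ and $i\in\mathscr C_p$, we have $|u_{1r}(t)-u_{2r}(t)|\ge g_t$ and*
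$$|\sigma(z_{ir}(t))-\sigma(u_{pr}(t))|\le\frac{64\,\delta}{g_t}\,|\sigma(u_{1r}(t))-\sigma(u_{2r}(t))|.$$

*Proof.* Drop the index $r$. By symmetry assume $u_1(0)>u_2(0)$, and let $G=u_1-u_2$.

Suppose $G\ge2\delta$ at some step. For $j\in\mathscr C_1$ and $k\in\mathscr C_2$, (5) gives $0\le z_j-z_k\le2G$. Also $z_k\ge-M$, because $u_2$ is nondecreasing. On $[-M,\infty)$ the slope of $\sigma'$ is at least $-2M$, so
$$\sigma'(z_j)-\sigma'(z_k)\ge-4MG.$$
Averaging over $j,k$ and using (3), the next value of $G$ is at least $(1-4\gamma M)G\ge e^{-8\gamma M}G$. By induction, $G(t')\ge g_{t'}>2\delta$ for all $t'\le t$.

At time $t$, let $U=\max\{|u_1|,|u_2|\}\ge G/2\ge\delta$. Then $|z_i|\le2U$, so
$$|\sigma(z_i)-\sigma(u_p)|\le\delta\,\sigma'(2U)\le4\delta\,\sigma'(U).$$
Lemma A.2 gives $|\sigma(u_1)-\sigma(u_2)|\ge g_t\,\sigma'(U)/16$, and the claim follows. ∎

### A.3. The Noise at Initialization

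**Lemma A.5.** *We have*
$$\mathbb E\Delta^2=o(s^2\mathfrak c^2),\qquad\mathbb E\rho_r^2=O(s^2\mathfrak c^2),\qquad\max_i\sum_{r=1}^me_{ir}^2=O_P\big(s^2\mathfrak c^2(m+\log n)\big).$$

*Proof.* Expand $E_{ij}=\mu_i^\top\xi_j+\mu_j^\top\xi_i+\xi_i^\top\xi_j$. The first two terms each have $L^2$ norm $\kappa\tau$. The third has $L^2$ norm $\kappa^2\sqrt d\le\kappa\tau$ if $i\ne j$, and $\kappa^2\sqrt{d(d+2)}\le2\kappa^2d$ if $i=j$. So $S_i=\frac1n\sum_j|E_{ij}|$ satisfies
$$\|S_i\|_{L^2}\le3\kappa\tau+\frac{2\kappa^2d}n\le\tau^2\mathfrak c\Big(\frac1{\sqrt d}+\frac{\mathfrak c}n\Big).$$
Now use $\max_iS_i^2\le\sum_iS_i^2$ and $\eta\tau^2T/2\le4K/s$. By (2),
$$\|\Delta\|_{L^2}\le\frac{4K\mathfrak c}s\Big(\sqrt{\frac nd}+\frac{\mathfrak c}{\sqrt n}\Big)=o(s\mathfrak c).$$

The second claim follows because $\|w_r(0)^\top\xi_i\|_{L^2}=\omega\kappa\sqrt d=s\mathfrak c/8$.

For the third, conditioning on $\xi_i$ shows that $\sum_r(w_r(0)^\top\xi_i)^2=\omega^2\|\xi_i\|^2X_i$ with $X_i\sim\chi^2_m$. Lemma A.1 gives $\max_i\|\xi_i\|^2=O_P(\kappa^2d)$ and $\max_iX_i=O_P(m+\log n)$. Combine these with the bound on $\Delta$. ∎

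### A.4. Comparing the Representation Distances

At time $T$, define the two centers, their distance, and the cluster radius by
$$H_p=\big(\sigma(u_{pr}(T))\big)_{r=1}^m,\qquad D=\|H_1-H_2\|,\qquad Q=\max_{p}\max_{i\in\mathscr C_p}\|h_T(x_i)-H_p\|.$$
If $Q<D/4$, the triangle inequality gives $R(T)\le2Q/(D-2Q)\le4Q/D$. It therefore suffices to prove the stated bounds for $Q/D$. Since the means are orthogonal, the $2m$ variables $u_{pr}(0)/s$ are independent standard Gaussians.

**Part (a).** Each neuron independently satisfies
$$u_{1r}(0)\ge10Ks\quad\text{and}\quad|u_{2r}(0)|\le\theta s$$
with a probability $\beta>0$ that depends only on $K$. By the law of large numbers, $(\beta+o_P(1))m$ neurons do so. By Lemma A.5 and Markov's inequality, the expected number of neurons with $\rho_r>\theta s$ is $O(\mathfrak c^2m)=o(m)$.

So with high probability Lemma A.3 applies to at least $\beta m/2$ of these neurons. For each of them, when $d$ is large,
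$$\sigma(u_{1r}(T))-\sigma(u_{2r}(T))\ge\frac1{8Ks}-1\ge\frac1{9Ks}.$$
Hence $D\ge\sqrt{\beta m/2}\,/(9Ks)$ with high probability. Since $\sigma$ is 1-Lipschitz, (5) and Lemma A.5 give $Q=O_P(s\mathfrak c\sqrt{m+\log n})$. Therefore
$$Q/D=O_P\Big(s^2\mathfrak c\sqrt{1+\tfrac{\log n}m}\Big).$$

**Part (b).** For bounded $m$, Lemma A.5 gives $\delta=O_P(s\mathfrak c\sqrt{\log n})=o_P(s)$. Hence $M=O_P(s)$, and (2) gives $\gamma M=o_P(1)$ and $\gamma MT=O_P(1)$. The initial gaps $u_{1r}(0)-u_{2r}(0)$ are $\mathcal N(0,2s^2)$, so $s/g_0=O_P(1)$. It follows that
$$\delta/g_T=O_P(\mathfrak c\sqrt{\log n})=o_P(1).$$
Thus Lemma A.4 applies with high probability. It gives $D>0$, and squaring its inequality and summing over $r$ gives $Q/D\le64\,\delta/g_T$.

**Arbitrary widths.** Every subsequence has a further subsequence along which $m$ is bounded or tends to infinity. If $\mathfrak c^2\log n\ll m$, then (b) or (a) applies along it. Hence $R(T)=o_P(1)$. ∎

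## B. Comparison with the Original Statement

### B.1. The Side Conditions Are Necessary

**Proposition B.1.** *Assume Conditions 1–3, with $\eta$ and $T$ as in Theorem 4.1. Then $R(T)$ does not tend to zero in probability if either*

*(a) $s^2\mathfrak c\sqrt{(\log n)/m}\not\to0$, or*

*(b) $m$ is bounded and $\mathfrak c\sqrt{\log n}\not\to0$.*

*Proof.* Pass to a subsequence on which the quantity in question is at least some constant $a>0$. Then $n\to\infty$. Fix $i\in\mathscr C_1$ and $k\in\mathscr C_2$.

Given $w_1(0)$, the variables $w_1(0)^\top\xi_j$ for $j\in\mathscr C_1$ are independent centered Gaussians with standard deviation $\kappa\|w_1(0)\|=(1+o_P(1))s\mathfrak c/8$. Their maximum is $(1+o_P(1))\sqrt{2\log n}$ standard deviations. By (4) and Lemma A.5, with high probability some $j\in\mathscr C_1$ has
$$z_{j1}(T)-z_{i1}(T)\ge b:=s\mathfrak c\sqrt{\log n}/8 .$$
We bound the ratio for the triple $(i,j,k)$ from below.

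(a) Here $b\ge a\sqrt m/(8s)\to\infty$. Since $|\sigma(z)-z|\le2/3$, the numerator is at least $b-4/3$. By (3) and (5),
$$|z_{ir}(T)-z_{kr}(T)|\le\gamma T+|u_{1r}(0)-u_{2r}(0)|+e_{ir}+e_{kr},$$
so the denominator is at most $K\sqrt m/s+O_P(s\sqrt m)$. Thus $R(T)\ge a/(9K)$ with high probability.

(b) With probability bounded away from zero, $|u_{pr}(0)|\le\theta s$ for all $p,r$. With high probability, $\rho_r,e_{ir},e_{kr}\le\theta s$ for all $r$. On both events, Lemma A.3(a) gives $|z_{ir}(T)|,|z_{kr}(T)|\le s$, so the denominator is $O(s^3)$. Since $b\ge as/8$, Lemma A.2 shows that the numerator is at least $b\,\sigma'(b/2)/16=\Omega(s^3)$. ∎

Such parameters exist. With $\ell=\log\log d$, take $\mathfrak c=s=1/\ell$, $n\sim d^{1/3}/\ell$ and $2\le m\le\ell$. Conditions 1–3 hold, and so does (a).

### B.2. Earlier Times

The theorem in Appendix A.4 of Yang et al. concerns all times $t<t_0$, where $t_0=O(1/(\gamma s\sqrt{\log m}))$. Its failure probability tends to zero only if $m\to\infty$, $m\sqrt{\mathfrak c}\to0$ and, eventually, $\log(mn)\le1/\mathfrak c$. In that regime, under Conditions 1–3 and our choice of $\eta$, Lemma A.4 also gives separation throughout this window.

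Indeed, $t_0\le T$ for large $d$. Lemma A.1 with $k=1$, used as in Lemma A.5, gives
$$\delta=O_P\big(s\mathfrak c\sqrt{\log(mn)}\big)=O_P(s\sqrt{\mathfrak c}),\qquad M=O_P(s\sqrt{\log m}).$$
So $\gamma M=o_P(1)$ and $\gamma Mt_0=O_P(1)$. A union bound over the $m$ Gaussian gaps gives $s/g_0=O_P(m)$. The argument of part (b), applied at every $t<t_0$, yields
$$\max_{t<t_0}R(t)=O_P(m\sqrt{\mathfrak c})=o_P(1).$$

That appendix also asserts the rate $1/R(t)=\Omega(\min\{\mathfrak c^{-3},\mathfrak c^{-9}n^{9/2}d^{-3/2}\})$ for all $t<t_0$. This rate is not part of their Theorem 7.1, and we do not reproduce it, because it fails at $t=0$.

To see this, fix a triple with $i_1\ne i_2$. The denominator is $O_P(\sqrt m\,s^3)$, since $|\sigma(z)|\le|z|^3/3$. In the first neuron, $z_{i_11}(0)$ has order $s$ and $z_{i_11}(0)-z_{i_21}(0)$ has order $s\mathfrak c$, in probability. By Lemma A.2 the numerator has order at least $\mathfrak c s^3$, so $1/R(0)=O_P(\sqrt m/\mathfrak c)$. For their example parameters this is $O_P(d^{0.02}\sqrt{\log d})$, whereas the asserted rate is $\Omega(d^{0.06})$. The discrepancy comes from a step that bounds $|\sigma(a+b)-\sigma(a+b')|$ by a constant multiple of $\sigma(|b-b'|)$, which does not hold for a cubic.
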